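# Fast iterative shrinkage thresholding with a sparsely tested non-monotone stepsize for composite convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a solvable convex problem $\min f+g$ in which $\nabla f$ is Lipschitz continuous with an unknown constant $L_f$. Liu, Wang and Liu equipped FISTA with a non-monotone stepsize strategy (NMS) that needs no function values. They proved the rate $O(1/k^2)$ with an unspecified constant, and $o(1/k^6)$ under an error bound condition. For non-quadratic $f$, NMS takes two gradients per iteration and guarantees only a stepsize below $1/(2L_f)$. Its stepsize growth must also be summable.

We test the stepsize only at rare random iterations and at random points of the step, and we recompute the steps that fail. If the initial stepsize is at least $1/L_f$, then with any prescribed probability below one the method satisfies the bound of FISTA with known $L_f$, up to a factor arbitrarily close to one. Its first $k$ iterations use $k+O(\log k)$ gradients for summable growth and $k+O(\log^4k)$ gradients for growth factors $1+1/k$. Almost surely the iterates converge, and under the error bound condition the rate is $o(1/k^6)$. That rate becomes linear, though not accelerated, if very small momentum terms are dropped. We also prove that the test constant $1/2$ of NMS cannot be increased for general convex $f$.

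**Keywords** FISTA · Adaptive non-monotone stepsize · Randomized test · Error bound · Convergence rate · Convex optimization

**Mathematics Subject Classification** 65K10 · 90C06 · 90C25

## 1 Introduction

This paper concerns the composite problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x)$$

under three standing assumptions.

(A) $g:\mathbb R^n\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous.

(B) $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f$ is Lipschitz continuous with constant $L_f>0$.

(C) The solution set $X^*$ is nonempty. The optimal value is denoted by $F^*$.

Write $p_\lambda(y)=\operatorname{prox}_{\lambda g}(y-\lambda\nabla f(y))$. The fast iterative shrinkage-thresholding algorithm (FISTA) of Beck and Teboulle [3] applies this map at extrapolated points. With $\lambda=1/L_f$ and $R=\operatorname{dist}(x_0,X^*)$, it takes one gradient per iteration and satisfies

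$$F(x_k)-F^*\le \frac{2L_fR^2}{(k+1)^2}.\tag{1}$$

Chambolle and Dossal [5] proved convergence of the iterates for a modified extrapolation (MFISTA). Jang and Ryu [7] and Boţ, Fadili and Nguyen [4] later settled the original one; see also [13]. Under the error bound condition, Liu, Wang and Liu [11] obtained the rate $o(1/k^6)$ for constant stepsizes below $1/L_f$.

When $L_f$ is unknown, the stepsize has to be checked. The backtracking rules of [3, 14] check it with function values at every iteration. Nesterov's rule [12] uses gradients only, but at least two per iteration. The line-search-free methods [9, 15], studied further in [19], take one gradient per iteration and estimate the curvature from function values. For methods that also adapt to growth or to lower curvature, see [2, 8].

The closest work is the non-monotone stepsize strategy (NMS) of Liu, Wang and Liu [10]. It compares a secant quotient of $\nabla f$ with a constant $\mu_0$ and never repeats a step. Their main results are the rate $O(1/k^2)$ and, under the error bound condition, the rates $o(1/k^6)$ for FISTA_NMS and $o(1/k^{2(a+1)})$ for MFISTA_NMS. The constant in their $O(1/k^2)$ bound is not quantified, and the growth factors $1+E_k$ of the stepsize must satisfy $\sum E_k<\infty$. For non-quadratic $f$ they need $\mu_0<1/2$ and a second gradient at every iteration.

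We show that the descent inequality is needed only on a weighted average, and that very few random tests enforce this average. The resulting method, FISTA_RNMS, uses neither function values nor $L_f$. Theorem 4.1 gives the following comparison for non-quadratic $f$. The rates and counts in the last column hold with high probability or almost surely, as specified there.

| | FISTA_NMS [10] | FISTA_RNMS |
|---|---|---|
| Test constant | $\mu_0<1/2$ | $\mu_0<1$ |
| Stepsize growth | $\sum E_k<\infty$ | any $E_k\ge0$, with a fixed cap on the stepsize |
| Gradients in $k$ iterations | $2k$ | $k+O(\log k)$ if $\sum E_k<\infty$; $k+O(\log^4 k)$ if $E_k=1/k$ |
| Bound on $F(x_k)-F^*$ | $O(1/k^2)$ | (1) up to a factor near one, if the initial stepsize is at least $1/L_f$ |
| Rate under the error bound | $o(1/k^6)$ | $o(1/k^6)$; linear with a momentum threshold |

We know of no earlier method that attains the constant in (1) up to such a factor, for unknown $L_f$, with $1+o(1)$ gradients per iteration and no function values. The method is randomized, and it recomputes $O(1+\sum_{j<k}E_j)$ of its first $k$ steps. The constants in the gradient counts depend on $L_f$ and the parameters. The linear rate is that of the proximal gradient method, not the accelerated rate of restart schemes such as [2].

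Section 2 presents the stepsize strategy. Section 3 proves deterministic convergence results under an averaged descent condition; they also apply to the algorithms of [10]. Section 4 contains the main theorem. Section 5 shows that the constants $1/2$ and $1$ in the table cannot be increased for the iteration without momentum threshold. Section 6 concludes.

## 2 Non-monotone stepsize strategy with sparse random tests

All methods in this paper have the following form. We assume $x_0\notin X^*$, so that $x_1\ne x_0$.

**Algorithm 1** (FISTA-type scheme)

**Step 0.** Take $y_1=x_0$, $t_1=1$ and $\theta\ge0$.

**Step k.** Compute $x_k=p_{\lambda_k}(y_k)$ and put $\theta_k=\theta\|x_1-x_0\|k^{-3/2}$. Let $\sigma_k=0$ if $(t_k-1)\|x_k-x_{k-1}\|<\theta_k$, and $\sigma_k=1$ otherwise. Choose $\lambda_{k+1}$ and $t_{k+1}$, and set

$$y_{k+1}=x_k+\sigma_k\gamma_k(x_k-x_{k-1}),\qquad \gamma_k=(t_k-1)/t_{k+1}.$$

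For $\theta=0$ this is the usual scheme. A positive $\theta$ drops very small momentum terms without resetting $t_k$. The device is related to dry friction [1] and to the switch from FISTA to the proximal gradient method in [16].

We use two rules for $t_k$, taken from [14] and [5]:

- **(T1)** $t_{k+1}=\frac12\Big(1+\sqrt{1+4(\lambda_k/\lambda_{k+1})t_k^2}\Big)$. In this case we put $a=2$.
- **(T2)** $t_k=(k+a-1)/a$ with $a>2$. In this case we require $\lambda_{k+1}/\lambda_k=1+o(1/k)$.

**Notation 2.1** Let

$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad \Delta(x,y)=\langle\nabla f(x)-\nabla f(y),x-y\rangle .$$

For the iterates, put

$$d_k=x_k-y_k,\quad e_k=t_k(x_k-x_{k-1}),\quad A_k=\lambda_kt_k^2,\quad h_k=t_k^2\|d_k\|^2,$$

$$S_k=\sum_{j\le k}h_j,\qquad B_k=S_k+\max_{j\le k}\|e_j\|^2,\qquad r_k=\frac{k^{2a}h_k}{\sum_{j\le k}j^{2a}h_j}.$$

The curvature of $f$ along step $k$ is described by

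$$\phi_k(s)=\frac{\lambda_k\langle\nabla f(y_k+sd_k)-\nabla f(y_k),d_k\rangle}{\|d_k\|^2},\qquad \rho_k=2\int_0^1\phi_k(s)\,ds=\frac{2\lambda_kD(x_k,y_k)}{\|d_k\|^2}.$$

Both are set to zero if $d_k=0$. By (B), $\phi_k$ is nondecreasing and $0\le\phi_k(s)\le\lambda_kL_fs$ on $[0,1]$.

Classical backtracking enforces $\rho_k\le1$. NMS [10] takes $\theta=0$ and $0<\mu_1<\mu_0$, and sets

$$\lambda_{k+1}=\begin{cases}\mu_1\lambda_k/\phi_k(1)&\text{if }\phi_k(1)>\mu_0,\\ (1+E_k)\lambda_k&\text{otherwise.}\end{cases}\tag{2}$$

It loses a factor of two through the estimate $\rho_k\le2\phi_k(1)$.

We test $\phi_k(s)\le\mu_0s$ at uniformly distributed points $s$ instead. Sampling a gradient on a segment to control a difference of function values is known from nonsmooth optimization [18]. Here the expected number of tests is proportional to the weight $r_k$ of the current step relative to the past, and $\sum_{j\le k}r_j$ turns out to grow at most logarithmically.

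**Algorithm 2** (FISTA_RNMS)

**Step 0.** Take $x_0$, $0<\mu_1<\mu_0<1$, $0<\lambda^0\le\bar\lambda$, $m>0$, $\theta\ge0$ and numbers $E_k\ge0$. Set $\lambda_1=\lambda^0$ and $\nu=0$. Write $m_\nu=m(\nu+1)(\nu+2)$.

**Step k.**

1. With the current $\lambda_k$, compute $t_k,y_k,x_k$ by Algorithm 1 and (T1).
2. Put $\lambda_k^+=\min\{\bar\lambda,(1+E_k)\lambda_k\}$. Let $y_k^+=x_k+\beta_k(x_k-x_{k-1})$ be the point $y_{k+1}$ that results from $\lambda_{k+1}=\lambda_k^+$, where $\beta_k$ is the corresponding value of $\sigma_k\gamma_k$. Evaluate $\nabla f(y_k^+)$ and
$$U_k=\frac{\Delta(y_k^+,y_k)+\beta_k\big(U_{k-1}+\langle\nabla f(y_k)-\nabla f(y_{k-1}),y_k-x_{k-1}\rangle\big)}{1+\beta_k}.\tag{3}$$
For $k=1$ the second term is absent, because $\beta_1=0$.
3. If $d_k=0$, take no test points. Otherwise draw a Poisson number, with mean $m_\nu r_k$, of independent uniform test points in $(0,1)$. If $\beta_k=0$, add the test point $s=1$. If $\beta_k>0$, add it independently with probability $\min\{1,m_\nu A_kU_k/B_k\}$.
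4. If $\phi_k(s)\le\mu_0s$ at all test points, accept the trial and start Step $k+1$ with $\lambda_{k+1}=\lambda_k^+$. Otherwise reject it: take the first failing point $s$, replace $\lambda_k$ by $\mu_1s\lambda_k/\phi_k(s)$, increase $\nu$ by one, and return to item 1.

After an acceptance, $\nabla f(y_k^+)$ is reused in the next iteration. If $\beta_k=0$, then $y_k^+=x_k$, so the test at $s=1$ costs nothing. Every other test costs one gradient. Unless trials are mentioned, indexed quantities refer to accepted steps.

Let $\nu_k$ be the number of rejections in the first $k$ iterations, and let $\kappa=\max\{1,\bar\lambda L_f\}$. The first lemma is a counting argument of the kind used in [10, 12].

**Lemma 2.1** *Every trial stepsize lies in $[\lambda_{\min},\bar\lambda]$, where $\lambda_{\min}=\min\{\lambda^0,\mu_1/L_f\}$, and*

$$\nu_k\le\frac{\ln(\lambda^0/\lambda_{\min})+\sum_{j<k}E_j}{\ln(\mu_0/\mu_1)}.$$

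*Proof* At a failing point, $\mu_0s<\phi_k(s)\le\lambda_kL_fs$. Hence the new stepsize is at least $\mu_1/L_f$ and at most $\mu_1/\mu_0$ times the old one. An acceptance at iteration $j$ raises the logarithm of the stepsize by an amount in $[0,E_j]$. Both claims follow. □

The number $U_k$ bounds the possible error of an untested step without reference to $L_f$.

**Lemma 2.2** *In every trial, $D(x_k,y_k)\le U_k$. Equivalently, $\rho_kh_k\le2A_kU_k$.*

*Proof* We have $x_k=(y_k^+ +\beta_kx_{k-1})/(1+\beta_k)$. Since $D(\cdot,y_k)$ is convex and $D\le\Delta$,

$$(1+\beta_k)D(x_k,y_k)\le\Delta(y_k^+,y_k)+\beta_kD(x_{k-1},y_k).$$

This settles $k=1$. For $k\ge2$, use induction and the identity

$$D(x_{k-1},y_k)=D(x_{k-1},y_{k-1})-D(y_k,y_{k-1})+\langle\nabla f(y_k)-\nabla f(y_{k-1}),y_k-x_{k-1}\rangle.\qquad\square$$

The next lemma controls all violations that escape the tests. Its second estimate does not involve $L_f$.

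**Lemma 2.3** *Define*

$$\Xi_1=\sum_{k\ge1}r_k(\rho_k-\mu_0)_+,\qquad \Xi_2=\sum_{k\ge1}\frac{h_k}{B_k}(\rho_k-\mu_0)_+ .$$

*Then $\mathbb E\exp\big(m\Xi_1/(4\kappa)\big)\le2$ and $\mathbb E\exp(m\Xi_2/4)\le2$.*

*Proof* Condition on the history before the random draws of a trial. Let $q$ be the probability of acceptance, and let $\pi$ be the measure of the set $\{s\in(0,1):\phi_k(s)>\mu_0s\}$. Then

$$q\le e^{-m_\nu r_k\pi},\qquad (\rho_k-\mu_0)_+\le2\int_0^1(\phi_k(s)-\mu_0s)_+\,ds\le2\phi_k(1)\pi.\tag{4}$$

We claim that $q\le e^{-m_\nu X}$ for each of

$$X=\frac{r_k(\rho_k-\mu_0)_+}{2\kappa}\qquad\text{and}\qquad X=\frac{h_k(\rho_k-\mu_0)_+}{2B_k}.$$

For the first choice, use (4) and $\phi_k(1)\le\kappa$. For the second, suppose first that $\phi_k(1)\le\mu_0$. Then the claim follows from (4) and $r_k\ge h_k/S_k\ge h_k/B_k$. If $\phi_k(1)>\mu_0$, the trial can be accepted only when $s=1$ is not tested. Thus $q\le(1-m_\nu A_kU_k/B_k)_+$, and Lemma 2.2 gives the claim.

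Fix one choice of $X$ and an integer $i\ge0$. To each trial with $\nu=i$, assign the factor $e^{m_iX/2}$ if it is accepted and $1/2$ if it is rejected. Assign the factor $1$ to all other trials. The conditional mean of each factor is at most $1$, because

$$qe^{m_iX/2}+\tfrac12(1-q)\le\sqrt q+\tfrac12(1-q)\le1 .$$

So every partial product has mean at most $1$. The factor $1/2$ occurs at most once. If $Y_i$ is the sum of $X$ over the accepted trials with $\nu=i$, monotone convergence gives $\mathbb Ee^{m_iY_i/2}\le2$. Finally, $\sum_im/m_i=1$, and convexity of the exponential yields

$$\mathbb E\exp\Big(\frac m2\sum_iY_i\Big)\le\sum_i\frac m{m_i}\,\mathbb Ee^{m_iY_i/2}\le2.\qquad\square$$

## 3 FISTA-type algorithm under an averaged descent condition

This section is deterministic. It concerns Algorithm 1 under the following assumption.

**Assumption 3.1** Rule (T1) or (T2) is used, and:

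(i) $0<\lambda_{\min}\le\lambda_k\le\bar\lambda<\infty$ for all $k$;

(ii) $\sum_kr_k(\rho_k-\mu)_+<\infty$ for some $\mu<1$.

Under (T1) the stepsizes may oscillate indefinitely, and the descent inequality $\rho_k\le1$ may fail infinitely often.

**Notation 3.1** Put $v_k=F(x_k)-F^*$, $z_0=x_0$ and $z_k=x_{k-1}+e_k$. For $u\in\operatorname{dom}g$, let $V_0(u)=\|x_0-u\|^2$ and

$$V_k(u)=2A_k\big(F(x_k)-F(u)\big)+\|z_k-u\|^2 .$$

We set $\theta_0=0$. The symbol $\asymp$ means equality up to positive constant factors, and $C$ denotes a constant that may change from line to line.

The definitions give

$$x_k=(1-1/t_k)x_{k-1}+z_k/t_k.\tag{5}$$

With $\tilde e_k=t_{k+1}(y_{k+1}-x_k)=\sigma_k(1-1/t_k)e_k$, they also give

$$e_{k+1}=\tilde e_k+t_{k+1}d_{k+1},\qquad \|x_k+\tilde e_k-z_k\|=\|\tilde e_k-(1-1/t_k)e_k\|\le\theta_k.\tag{6}$$

The optimality condition of the proximal step shows that

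$$\psi_k:=\nabla f(x_k)-\nabla f(y_k)-d_k/\lambda_k\in\partial F(x_k),\qquad\|\psi_k\|\le(L_f+1/\lambda_{\min})\|d_k\|.\tag{7}$$

The next two lemmas do not use part (ii) of Assumption 3.1.

**Lemma 3.1** *We have $t_k\asymp k$, $A_{k+1}/A_k\to1$ and $\prod_{j=2}^k(1-1/t_j)\asymp k^{-a}$. Moreover, $\lambda_kt_k(t_k-1)\le A_{k-1}$ for large $k$. Under (T1) this is an equality for all $k\ge2$, and*

$$\tfrac14\lambda_{\min}(k+1)^2\le A_k\le\bar\lambda k^2,\qquad\gamma_k\le\sqrt{\bar\lambda/\lambda_{\min}}.\tag{8}$$

*Proof* Rule (T1) says that $A_k-\sqrt{\lambda_kA_k}=A_{k-1}$. Hence $1-1/t_k=A_{k-1}/A_k$ and

$$\tfrac12\sqrt{\lambda_k}\le\sqrt{A_k}-\sqrt{A_{k-1}}\le\sqrt{\lambda_k}.$$

Since $A_1=\lambda_1$ and $\gamma_k\le t_k/t_{k+1}\le\sqrt{\lambda_{k+1}/\lambda_k}$, all claims follow. Under (T2), use $1-1/t_k=(k-1)/(k+a-1)$ and $t_k(t_k-1)/t_{k-1}^2=1-(a-2)/k+O(k^{-2})$. □

**Lemma 3.2** *For all $u\in\operatorname{dom}g$,*

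$$2\lambda_k\big(F(x_k)-F(u)\big)\le\|y_k-u\|^2-\|x_k-u\|^2-(1-\rho_k)\|d_k\|^2.\tag{9}$$

*Under (T1), for all $u\in\operatorname{dom}g$ and $k\ge1$,*

$$V_k(u)+(1-\rho_k)h_k\le V_{k-1}(u)+2\theta_{k-1}\|z_{k-1}-u\|+\theta_{k-1}^2.\tag{10}$$

*Under (T2), inequality (10) holds for $u\in X^*$ and large $k$.*

*Proof* We follow [3]. The point $x_k$ minimizes the $(1/\lambda_k)$-strongly convex function

$$Q(x)=g(x)+f(y_k)+\langle\nabla f(y_k),x-y_k\rangle+\|x-y_k\|^2/(2\lambda_k).$$

Therefore

$$Q(x_k)+\frac{\|x_k-u\|^2}{2\lambda_k}\le Q(u)\le F(u)+\frac{\|y_k-u\|^2}{2\lambda_k}.$$

As $Q(x_k)=F(x_k)+(1-\rho_k)\|d_k\|^2/(2\lambda_k)$, this proves (9), and also (10) for $k=1$.

For $k\ge2$, apply (9) at the point $(1-1/t_k)x_{k-1}+u/t_k$ and multiply by $t_k^2$. By convexity of $F$,

$$V_k(u)+(1-\rho_k)h_k\le2\lambda_kt_k(t_k-1)\big(F(x_{k-1})-F(u)\big)+\|x_{k-1}+\tilde e_{k-1}-u\|^2.$$

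Now use Lemma 3.1 and (6). □

The following lemma takes the place of the eventual descent inequality used in [10].

**Lemma 3.3** *Let Assumption 3.1 hold. Let $c_k\asymp k^p$ with $0\le p\le2a$, and put $T_k=\sum_{j\le k}c_jh_j$. Then*

$$\sum_{j\le k}(1-\rho_j)c_jh_j\ge\frac{1-\mu}2\,T_k-C\qquad\text{for all }k.$$

*Proof* For $i\le j$ we have $(i/j)^p\ge(i/j)^{2a}$. Hence $c_jh_j\le C_1r_jT_j$ for some constant $C_1$. Choose $k_0$ such that $C_1\sum_{j>k_0}r_j(\rho_j-\mu)_+\le(1-\mu)/2$. Since $T_j$ is nondecreasing,

$$\sum_{k_0<j\le k}(\rho_j-\mu)_+c_jh_j\le\frac{1-\mu}2T_k.$$

The claim follows from $1-\rho_j\ge1-\mu-(\rho_j-\mu)_+$. □

### 3.1 Convergence in the general convex case

**Theorem 3.1** *Under Assumption 3.1, $F(x_k)-F^*=O(1/k^2)$, the sequence $\{B_k\}$ is bounded, and $\{x_k\}$ converges to a point $\bar x\in X^*$.*

*Proof* Fix $u\in X^*$. Sum (10) from a large index onwards, and use Lemma 3.3 with $c_k=1$. Since $\sum\theta_k<\infty$,

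$$V_k(u)+\frac{1-\mu}2S_k\le C+C\max_{j\le k}\sqrt{V_j(u)}.$$

Thus $V_k(u)$ and $S_k$ are bounded, and $v_k=O(1/k^2)$. The sequence $\{z_k\}$ is bounded. By (5), so are $\{x_k\}$, $\{e_k\}$ and $\{B_k\}$.

For the iterates we use the argument of [4, 7]. As $\rho_k\le\bar\lambda L_f$, inequality (10) bounds the increments of $V_k(u)$ from above by a summable sequence. So $V_k(u)$ converges for every $u\in X^*$.

Let $u$ and $u'$ be cluster points of $\{x_k\}$. They belong to $X^*$ by lower semicontinuity. The convergence of $V_k(u)-V_k(u')$ means that $\langle z_k,u-u'\rangle$ converges. By (5) and $\prod_{j=2}^k(1-1/t_j)\to0$, the sequence $\langle x_k,u-u'\rangle$ converges as well. Hence $\langle u,u-u'\rangle=\langle u',u-u'\rangle$, that is, $u=u'$. □

### 3.2 Convergence under the error bound condition

We use the same condition as [10]; see [17] for classes of problems that satisfy it.

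**Assumption 3.2** (Error bound condition) For each $\xi\ge F^*$ there are $\varepsilon_0,\bar\tau>0$ such that

$$\operatorname{dist}(x,X^*)\le\bar\tau\|p_{1/L_f}(x)-x\|$$

for all $x$ with $F(x)\le\xi$ and $\|p_{1/L_f}(x)-x\|<\varepsilon_0$.

**Theorem 3.2** *Let Assumptions 3.1 and 3.2 hold.*

(a) *$\sum_kk^{2(a+1)}v_k<\infty$, $\|x_k-x_{k-1}\|=O(k^{-a-1})$ and $\|x_k-\bar x\|=O(k^{-a})$. In particular, $v_k=o(k^{-2(a+1)})$.*

(b) *If $\theta>0$, then $\sigma_k=0$ for all large $k$. If in addition $\limsup\rho_k<2$, then there is $q\in(0,1)$ such that $v_k\le qv_{k-1}$ for all large $k$, and $\|x_k-\bar x\|=O(q^{k/2})$.*

*Proof* By (7), $x_k=\operatorname{prox}_{g/L_f}\big(x_k-(\nabla f(x_k)-\psi_k)/L_f\big)$. The proximal map is nonexpansive, so $\|p_{1/L_f}(x_k)-x_k\|\le\|\psi_k\|/L_f$. This tends to zero by Theorem 3.1. Assumption 3.2 therefore gives $\tau>0$ such that

$$v_k\le\|\psi_k\|\operatorname{dist}(x_k,X^*)\le\tau\|d_k\|^2\qquad\text{for large }k.\tag{11}$$

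(a) We weight the energy as in the comparison method of [11], with weights adapted to variable stepsizes. Take $u=x_{k-1}$ in (9) and multiply by $t_k^2$ to obtain

$$2A_kv_k+\|e_k\|^2+(1-\rho_k)h_k\le2A_kv_{k-1}+(1-1/t_{k-1})^2\|e_{k-1}\|^2.$$

Let $c_k=\prod_{j=2}^{k-1}(1-1/t_j)^{-2}$, $\omega_k=2A_kc_k$ and $W_k=\omega_kv_k+c_k\|e_k\|^2$. For $k\ge3$, multiplication by $c_k$ gives

$$W_k+(1-\rho_k)c_kh_k\le W_{k-1}+(\omega_k-\omega_{k-1})v_{k-1}.$$

By Lemma 3.1, $c_k\asymp k^{2a}$ and $\omega_k/\omega_{k-1}\to1$. By (11), $\omega_kv_k\le2\tau\bar\lambda c_kh_k$ for large $k$. So the last term above is eventually at most $\frac{1-\mu}4c_{k-1}h_{k-1}$. Summing and applying Lemma 3.3, we get

$$W_k+\frac{1-\mu}4\sum_{j\le k}c_jh_j\le C.$$

Hence $\sum\omega_kv_k<\infty$ and $\|e_k\|=O(k^{-a})$. Since $\omega_k\asymp k^{2(a+1)}$, the first two claims follow. Summing the displacements gives the third.

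(b) We have $(t_k-1)\|x_k-x_{k-1}\|\le\|e_k\|=O(k^{-2})$, which is eventually smaller than $\theta_k$. Thus $\sigma_k=0$ and $y_k=x_{k-1}$ for large $k$. Inequality (9) with $u=x_{k-1}$ becomes

$$v_k+\frac{2-\rho_k}{2\lambda_k}\|d_k\|^2\le v_{k-1}.$$

If $\limsup\rho_k<2$, this and (11) give $v_k\le qv_{k-1}$ for some $q<1$. They also give $\|x_k-x_{k-1}\|^2\le Cv_{k-1}$, and summation yields the estimate for the iterates. □

**Corollary 3.1** *Let the stepsizes be generated by (2) with $\sum E_k<\infty$. Assume $\mu_0\le1/2$, or $\mu_0<1$ if $f$ is quadratic. Use (T1), or use (T2) with $kE_k\to0$. Then the conclusions of Theorem 3.1 hold. Under Assumption 3.2, those of Theorem 3.2(a) hold, and the convergence is linear if $\theta>0$.*

*Proof* The argument of Lemma 2.1 shows that the stepsizes stay in a compact subset of $(0,\infty)$ and that $\phi_k(1)\le\mu_0$ for all large $k$. For quadratic $f$ we have $\rho_k=\phi_k(1)$. In general, $D(y_k,x_k)\ge\|\nabla f(x_k)-\nabla f(y_k)\|^2/(2L_f)$, and therefore

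$$\rho_k\le2\phi_k(1)-\phi_k(1)^2/\kappa .$$

The right side is at most $1-1/(4\kappa)$ when $\phi_k(1)\le1/2$. In both cases $\limsup\rho_k<1$, so Assumption 3.1 holds. □

**Remark 3.1** The corollary shows that the iterates of FISTA_NMS converge without an error bound, a question left open in [10]. Theorems 3.1 and 3.2 also apply to the non-monotone backtracking of [14], provided that its stepsizes satisfy (i) and its test is tightened to $\rho_k\le\mu<1$. We make no claim for the borderline test $\rho_k\le1$.

## 4 Convergence and cost of FISTA_RNMS

In this section, $C$ depends only on $L_f$, on the parameters $\mu_0,\mu_1,\lambda^0,\bar\lambda,m,\theta$, and on $\varepsilon,\delta$ where these occur. In particular, it does not depend on $k$, $n$, $g$ or $x_0$. We first show that the numbers $U_k$ trigger few tests.

**Lemma 4.1** *Every run of Algorithm 2 satisfies $\sum_{j\le k}A_jU_j\le C(1+\nu_k)B_k$.*

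*Proof* Put $G_j=-d_j/\lambda_j$ and, for $j\ge2$, $b_j=\Delta(y_j,y_{j-1})$. By cocoercivity, $\|\nabla f(y_j)-\nabla f(y_{j-1})\|^2\le L_fb_j$. We have $G_j-\nabla f(y_j)\in\partial g(x_j)$ and $x_j-x_{j-1}=y_j-y_{j-1}+d_j-d_{j-1}$. Monotonicity of $\partial g$ thus gives

$$\langle G_j-G_{j-1},x_j-x_{j-1}\rangle\ge b_j-\sqrt{L_fb_j}\,\|d_j-d_{j-1}\|\ge\frac{b_j}2-\frac{L_f}2\|d_j-d_{j-1}\|^2.\tag{12}$$

Multiply by $jt_j$ and sum over $2\le j\le k$. The left side becomes

$$\langle G_k,ke_k\rangle-\langle G_1,e_1\rangle-\sum_{j=2}^k\langle G_{j-1},je_j-(j-1)e_{j-1}\rangle.\tag{13}$$

For $j\le k$ we have $j\|G_j\|\le C\sqrt{h_j}$ and $\|e_j\|\le\sqrt{B_k}$. By (6),

$$\|e_j-e_{j-1}\|\le\sqrt{h_j}+\|e_{j-1}\|/t_{j-1}+\theta_{j-1}\le\sqrt{h_j}+C\sqrt{B_k}/j .$$

So (13) is at most

$$CB_k+C\sum_{j=2}^k\sqrt{h_{j-1}}\big(\sqrt{h_j}+\sqrt{B_k}/j\big)\le CB_k$$

by the Cauchy–Schwarz inequality. Since $jt_j\asymp j^2$ and $\sum_{j\le k}j^2\|d_j\|^2\le CB_k$, it follows from (12) that

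$$\sum_{j=2}^kj^2b_j\le CB_k.\tag{14}$$

For $j\le k$, we have $\Delta(y_j^+,y_j)=b_{j+1}$ whenever $j<k$ and iteration $j+1$ has no rejection. There are at most $1+\nu_k$ other indices. For each of them,

$$j^2\Delta(y_j^+,y_j)\le L_fj^2\|d_j+\beta_je_j/t_j\|^2\le CB_k,$$

because (8) bounds $\beta_j$. Hence $\sum_{j\le k}j^2\Delta(y_j^+,y_j)\le C(1+\nu_k)B_k$.

Finally, (8) gives $\beta_j/(1+\beta_j)\le\bar q$ for a constant $\bar q<1$. Writing $y_j-x_{j-1}=y_j-y_{j-1}-d_{j-1}$ in (3), we obtain

$$U_j\le\bar qU_{j-1}+\Delta(y_j^+,y_j)+2b_j+L_f\|d_{j-1}\|^2\qquad(j\ge2).$$

Iterate this inequality, multiply by $A_j\le\bar\lambda j^2$, and sum. Since $\sum_{j\ge i}j^2\bar q^{\,j-i}\le Ci^2$, the preceding estimates prove the lemma. □

**Theorem 4.1** (Main theorem) *Assume (A)–(C), and let $\{x_k\}$ be generated by Algorithm 2. Put $R=\operatorname{dist}(x_0,X^*)$, $\lambda_{\min}=\min\{\lambda^0,\mu_1/L_f\}$ and $\Lambda_k=1+\sum_{j<k}E_j$. Let $N_k$ be the number of gradient evaluations in the first $k$ iterations, including all tests and rejected trials. These iterations use at most $k+C\Lambda_k$ proximal steps, and the following statements hold.*

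(a) *Let $\varepsilon,\delta\in(0,1)$ and $\eta=\min\{\varepsilon/8,(1-\mu_0)/2\}$. Suppose that $\theta\le\varepsilon/36$ and $m\ge4\eta^{-1}\ln(4/\delta)$. Then, with probability at least $1-\delta$, for all $k\ge1$,*

$$F(x_k)-F^*\le\frac{2R^2}{(1-\varepsilon)\lambda_{\min}(k+1)^2}\qquad\text{and}\qquad N_k\le k+C\Lambda_k^3\ln(k+1).\tag{15}$$

(b) *For any choice of the parameters, almost surely, $F(x_k)-F^*=O(1/k^2)$, $x_k\to\bar x\in X^*$ and $N_k=k+O(\Lambda_k^3\ln k)$. If $\sum E_k=\infty$, then also $\liminf\lambda_k\ge\min\{\bar\lambda,\mu_1/\bar L\}$ for every Lipschitz constant $\bar L>0$ of $\nabla f$ on a neighborhood of $\bar x$.*

(c) *Under Assumption 3.2, for any choice of the parameters, almost surely, $F(x_k)-F^*=o(1/k^6)$ and $\|x_k-\bar x\|=O(1/k^2)$. If $\theta>0$, both sequences converge linearly, as in Theorem 3.2(b).*

*The constants implicit in (b) and (c) may depend on the problem and on the run.*

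*Proof* The number of proximal steps is $k+\nu_k$, and $1+\nu_k\le C\Lambda_k$ by Lemma 2.1.

*Counting the gradients.* Let $P_k$ be the number of tests in the first $k$ iterations that cost a gradient. Then $N_k\le1+k+2\nu_k+P_k$.

We use an elementary fact. Let $0<T_1\le\dots\le T_k$, and suppose that $\alpha_1+\dots+\alpha_j\le KT_j$ for all $j\le k$, where $\alpha_j\ge0$. Summation by parts gives

$$\sum_{j\le k}\frac{\alpha_j}{T_j}\le K\Big(1+\sum_{j<k}\Big(1-\frac{T_j}{T_{j+1}}\Big)\Big)\le K\Big(1+\ln\frac{T_k}{T_1}\Big).$$

Put $\ell_k=1+\ln(kB_k/h_1)$. This fact and Lemma 4.1 yield

$$\sum_{j\le k}r_j\le C\ell_k,\qquad\sum_{j\le k}\frac{A_jU_j}{B_j}\le C\Lambda_k\ell_k.$$

Let $\bar P_k$ be the sum, over all trials of the first $k$ iterations, of the conditional mean number of paid tests. A rejected trial contributes at most $m_\nu+1$, and $m_\nu\le C\Lambda_k^2$. Therefore $\bar P_k\le C\Lambda_k^3\ell_k$.

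A Poisson or Bernoulli variable $Z$ satisfies $\mathbb Ee^Z\le\exp((e-1)\mathbb EZ)$. So the process $\exp(P-(e-1)\bar P)$, indexed by trials, is a nonnegative supermartingale that starts at $1$. Let $H$ be the logarithm of its supremum. By the maximal inequality, $\mathbb P(H>s)\le e^{-s}$ for $s\ge0$. For all $k$,

$$N_k\le k+C\Lambda_k^3\big(1+\ln(kB_k/h_1)\big)+H.\tag{16}$$

*Proof of (a).* Lemma 2.3 gives $\mathbb P(\Xi_2>\eta)\le2e^{-m\eta/4}\le\delta/2$. Thus, with probability at least $1-\delta$, both $\Xi_2\le\eta$ and $H\le\ln(2/\delta)$. We work on this event.

Fix $u\in\operatorname{dom}g$ and put $M_k=\max_{0\le j\le k}\|z_j-u\|$. By (5), $\|x_j-u\|\le M_k$ and $\|e_j\|\le2M_k$ for $j\le k$. Consequently,

$$\sum_{j\le k}(1-\rho_j)h_j\ge(1-\mu_0)S_k-\eta B_k\ge\eta S_k-\frac\varepsilon2M_k^2.$$

Also $\sum_j\theta_j\le3\theta\|e_1\|\le\varepsilon M_k/6$. So the terms involving $\theta_j$ in (10), summed up to index $k$, are at most $\varepsilon M_k^2/2$. Summing (10), we obtain

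$$2A_k\big(F(x_k)-F(u)\big)+\|z_k-u\|^2+\eta S_k\le\|x_0-u\|^2+\varepsilon M_k^2\qquad(k\ge1).\tag{17}$$

First let $u$ be the projection of $x_0$ onto $X^*$. Taking the maximum of (17) over indices up to $k$ gives $M_k^2\le R^2/(1-\varepsilon)$. Then (17) gives $2A_kv_k\le R^2/(1-\varepsilon)$. With (8), this is the first inequality in (15).

Next let $u=x_1$. By (7), $F(x_j)-F(x_1)\ge-C\sqrt{h_1}M_k$ for $1\le j\le k$. Hence (17) implies

$$(1-\varepsilon)M_k^2\le h_1+Ck^2\sqrt{h_1}M_k ,$$

so $M_k\le Ck^2\sqrt{h_1}$. Using (17) once more, $S_k\le Ck^4h_1$. Thus $B_k\le Ck^4h_1$, and (16) gives the second inequality in (15).

*Proof of (b).* By Lemmas 2.1 and 2.3, Assumption 3.1 holds almost surely with $\mu=\mu_0$. Theorem 3.1 and (16) give the first three assertions.

By (8), the extrapolated points $y$ of all trials, accepted or rejected, converge to $\bar x$. So do their images, because $\|p_\lambda(y)-\bar x\|\le(1+\kappa)\|y-\bar x\|$ for $\lambda\le\bar\lambda$. Every sufficiently late rejection therefore produces a stepsize of at least $\mu_1/\bar L$. Stepsizes decrease only at rejections, so the last assertion holds if there are infinitely many of them. If there are finitely many and $\sum E_k=\infty$, then eventually $\lambda_k=\bar\lambda$.

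*Proof of (c).* Apply Theorem 3.2(a) with $a=2$. If $\theta>0$, Theorem 3.2(b) gives $\beta_k=0$ for large $k$. The point $s=1$ is then always tested, so $\rho_k\le2\phi_k(1)\le2\mu_0<2$. Theorem 3.2(b) now gives linear convergence. □

**Remark 4.1** The conditions on $m$ and $\theta$ in (a) involve no problem data. A stepsize $\lambda^0\ge1/L_f$ is given by $\|x-y\|^2/\Delta(x,y)$ for any two points with $\Delta(x,y)>0$. With this choice, the bound in (15) is (1) multiplied by $1/((1-\varepsilon)\mu_1)$, which can be made arbitrarily close to one.

## 5 Sharpness of the test constants

Testing every step at the fixed points $1/J,2/J,\dots,1$ gives $\rho_k\le\mu_0(J+1)/J$, because $\phi_k$ is nondecreasing. So $\mu_0<J/(J+1)$ suffices for Assumption 3.1(ii). We now show that no set of $J$ fixed points admits a constant above $J/(J+1)$, and that even testing the whole segment admits no constant above $1$. Cycles on regular polygons were used for the heavy-ball method in [6].

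**Theorem 5.1** *Suppose that either $I\subset(0,1]$ has $J$ points and $\mu_0>J/(J+1)$, or $I=(0,1]$ and $\mu_0>1$. Let $\lambda_k>0$ and $\gamma_k\ge0$ be given sequences with $\lambda_k\to\lambda^*>0$ and $\gamma_k\to1$. Then there are a smooth strongly convex $f$ on $\mathbb R^3$ with Lipschitz gradient, a polyhedral convex $g$, and a point $y_1=x_0$ with the following property. The iteration*

$$x_k=p_{\lambda_k}(y_k),\qquad y_{k+1}=x_k+\gamma_k(x_k-x_{k-1})$$

*satisfies $\phi_k(s)\le\mu_0s$ for all $k$ and all $s\in I$, but eventually cycles through four distinct points.*

*Proof* By scaling $f$ and $g$, we may assume $\lambda^*=1$.

*Step 1: a curvature profile.* We first define a nondecreasing function $\bar\varphi:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$.

If $I=(0,1]$, take $1<\mu'<\mu_0$ and $\bar\varphi(s)=\min\{\mu's_+,1\}$. Then $\int_0^1\bar\varphi=1-1/(2\mu')>1/2$.

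If $I=\{s_1<\dots<s_J\}$, take $J/(J+1)<\mu'<\min\{\mu_0,1\}$ and $s_0=0$. Put $\bar\varphi=\mu's_i$ on $(s_{i-1},s_i]$ and $\bar\varphi=1$ on $(s_J,\infty)$. Since

$$\sum_is_i(s_i-s_{i-1})=\frac12\Big(s_J^2+\sum_i(s_i-s_{i-1})^2\Big)\ge\frac{J+1}{2J}s_J^2,$$

we get $\int_0^1\bar\varphi>s_J^2/2+1-s_J\ge1/2$.

Convolve $\bar\varphi$ with a smooth probability density that is positive exactly on a short interval $(0,\delta)$. This gives a smooth nondecreasing $\varphi\le\bar\varphi$ that vanishes exactly on $(-\infty,0]$ and satisfies $\int_0^1\varphi>1/2$. In particular, $\varphi(s)\le\mu's$ on $I$.

For small $\epsilon\in(0,1/2)$, choose $c\in[1/2,1]$ so that $\chi(u)=4c\int_0^{u/2}\varphi$ satisfies $\chi(2)=2+\epsilon$. The function $\chi$ is convex, $0\le\chi'\le2$, and $\chi''$ is bounded. Since $\chi(\epsilon)=O(\epsilon^2)$, we can also arrange that $\chi(\epsilon)<\epsilon\le\chi(1/2)$.

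*Step 2: a planar function.* Let $Q$ be the rotation of $\mathbb R^2$ by $90^\circ$, and define

$$\Psi(u,v)=2u-\eta v+\chi\big(2-u+(1-\epsilon)(v-1)\big).$$

For $\eta=0$ and $0\le u\le2$,

$$\begin{aligned}\Psi(u,1)&=2u+\chi(2-u)\ge2+\epsilon,&\Psi(1,-u)&\le2+\chi(\epsilon),\\ \Psi(-u,-1)&\le4\epsilon,&\Psi(-1,u)&\le2u+\epsilon(3-2u).\end{aligned}$$

Moreover, $\chi(2-u)>\epsilon(3-2u)$. This is clear for $u>3/2$. For $u\le3/2$, convexity gives $\chi(2-u)\ge(4-2u)\chi(1/2)$.

Hence $\Psi>\Psi\circ Q^j$ for $j=1,2,3$ on the segment $\Sigma=[0,2]\times\{1\}$. Fix $\eta>0$ so small that this remains true, and put

$$\hat f=\tau\ln\sum_{j=0}^3\exp(\Psi\circ Q^j/\tau),\qquad\tau>0.$$

This function is smooth, convex and invariant under $Q$, and its Hessian is bounded. As $\tau\to0$, it converges to $\Psi$ in $C^2$ on a neighborhood of $\Sigma$.

Put $w_k=Q^k(1,0)$, $\hat w_1=w_0$ and $\hat w_{k+1}=w_k+\gamma_k(w_k-w_{k-1})$. For $k\ge2$, the pair $(\hat w_k,w_k)$ is a rotation of $\big((1+\gamma_{k-1},\gamma_{k-1}),(0,1)\big)$, which tends to $\big((2,1),(0,1)\big)$.

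For this limiting pair, the function $\Psi$ and the stepsize $1$, direct differentiation gives $\phi(s)=c\varphi(s)$ and

$$(2,1)-(0,1)-\nabla\Psi(2,1)=(0,\eta).$$

The vector $(0,\eta)$ is interior to the normal cone of $\Omega=\{w:\|w\|_1\le1\}$ at $(0,1)$. Also, $\phi(s)/s$ is the stepsize times an average of second derivatives along the step. It is therefore stable, uniformly in $s$, under small perturbations of the pair and the stepsize, and under small $C^2$ perturbations of the function.

Consequently, we can fix $\tau$, $\mu''<\mu_0$, $K\ge2$ and $\alpha_0>0$ with two properties, valid for all $k\ge K$ and $0\le\alpha\le\alpha_0$:

- the profile of $\hat f$ for the step from $\hat w_k$ to $w_k$, with stepsize $\lambda_k$, is at most $\mu''s$ on $I$;
- the vector $\xi_k:=(\hat w_k-w_k)/\lambda_k-\nabla\hat f(\hat w_k)-\alpha\hat w_k$ lies in the normal cone $N_\Omega(w_k)$.

We define $\xi_k$ by the same formula for $k<K$.

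*Step 3: the first $K$ iterations.* A third coordinate carries the iteration through its initial phase. Put $\hat\zeta_1=\zeta_0$, $\hat\zeta_{k+1}=\zeta_k+\gamma_k(\zeta_k-\zeta_{k-1})$ and

$$\zeta_k=\hat\zeta_k-\lambda_k(K+1-k)\quad(1\le k\le K),\qquad\zeta_k=0\quad(k>K).$$

The first $K$ steps are translation invariant, so we may choose $\zeta_0$ with $\zeta_K=0$. Then $\zeta_0>\zeta_1>\dots>\zeta_K$.

Let $c_k=(\hat\zeta_k-\zeta_k)/\lambda_k-\alpha\hat\zeta_k$. Fix $\alpha\in(0,\alpha_0]$ so small that

$$c_1>\dots>c_K>0,\qquad c_k\le0\ \ (k>K),\qquad\mu''+\alpha\sup_k\lambda_k<\mu_0.$$

Choose affine functions $l_1,\dots,l_K$ with slopes $c_1,\dots,c_K$ such that $l_k$ and $l_{k+1}$ agree at $(\zeta_k+\zeta_{k+1})/2$. Then $l_k(\zeta_k)>l_j(\zeta_k)$ for $j\ne k$.

Put $\xi_k'=\xi_k$ for $k<K$ and $\xi_K'=0$. For $M>0$, define

$$f(w,\zeta)=\hat f(w)+\frac\alpha2\big(\|w\|^2+\zeta^2\big),\qquad g(w,\zeta)=\max_{1\le k\le K}\big\{\langle\xi_k',w\rangle+M^2l_k(\zeta/M)\big\},$$

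with $g=+\infty$ outside $\Omega\times[0,\infty)$. Let $x_k=(w_k,M\zeta_k)$ and $y_k=(\hat w_k,M\hat\zeta_k)$.

For large $M$, the affine piece with index $\min\{k,K\}$ is active at $x_k$. For $k\ge K$, the normal cone of $\operatorname{dom}g$ at $x_k$ is $N_\Omega(w_k)\times(-\infty,0]$. It follows that, for every $k\ge1$,

$$(y_k-x_k)/\lambda_k-\nabla f(y_k)=(\xi_k,Mc_k)\in\partial g(x_k).$$

So $x_k=p_{\lambda_k}(y_k)$, and the iterates have period four from index $K$ on.

For $k\ge K$ and $s\in I$, we have $\phi_k(s)\le(\mu''+\alpha\lambda_k)s\le\mu_0s$. For $k<K$, the planar part of $d_k$ does not depend on $M$, while $\|d_k\|\ge M\lambda_k$. Hence $\phi_k(s)\le(\alpha\lambda_k+O(M^{-2}))s\le\mu_0s$ for large $M$. □

**Corollary 5.1** *Fix the initial stepsize, $\mu_1<\mu_0$ and a prescribed nonnegative sequence $\{E_k\}$.*

(a) *If $\sum E_k<\infty$, then FISTA_NMS converges on every problem satisfying (A)–(C), from every starting point, if and only if $\mu_0\le1/2$. The same is true of MFISTA_NMS if also $kE_k\to0$.*

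(b) *If Algorithm 2 is run with $\theta=0$ and $\mu_0>1$, then there are a strongly convex problem and a starting point for which it cycles, whatever the random draws.*

*Proof* Sufficiency in (a) is Corollary 3.1. For the other claims, take the sequences $\lambda_k$ and $\gamma_k$ that the algorithm produces when no test fails. The stepsizes converge to a positive limit, and $\gamma_k\to1$ by Lemma 3.1. Apply Theorem 5.1 with $I=\{1\}$ in (a) and $I=(0,1]$ in (b). □

## 6 Conclusion

The rates of FISTA-type methods require the descent inequality only on a weighted average, and sparse random gradient tests enforce that average. For solvable convex problems with a Lipschitz gradient and an initial stepsize of at least $1/L_f$, FISTA_RNMS recovers the bound of FISTA with high probability, up to a factor arbitrarily close to one. Its extra cost is logarithmic for summable stepsize growth and polylogarithmic for $E_k=1/k$. Under the error bound condition, a vanishing momentum threshold improves the almost sure rate from $o(1/k^6)$ to linear. Theorem 5.1 shows that the longer stepsizes cannot be obtained by enlarging the constant in the original NMS test.

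We have not optimized the constants in the cost estimate, and we report no numerical experiments. We leave open whether equally sparse testing is compatible with an accelerated linear rate.
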